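# The Three-Player OR of Equalities over Large Alphabets Has Sign-Rank Exponent ω

Claude

*Autonomous unpublished manuscript*

## Abstract

Hart and Hosseini proved that the OR of $k$ Equality tests on a large alphabet has sign-rank $\Theta(2^k)$, so each test costs one bit of unbounded-error communication. We determine how far this direct-sum theorem extends to more players. Let each pair among three number-in-hand players share $k$ tests. When the alphabet is sufficiently large in terms of $k$, the OR of these tests has tensor sign-rank at least $2^{\omega k}$ and at most $2^{\omega k+o(k)}$, where $\omega$ is the exponent of matrix multiplication. Thus $\omega$ is the exact rate of classical unbounded-error blackboard communication for an explicit total function. If the tests lie along the edges of any fixed graph, the rate is the logarithm of the asymptotic rank of the graph tensor. It equals one bit per test precisely for bipartite graphs.

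The proof uses Ramsey theory to split any low-rank sign realization, up to a very small error, according to the outcome of one comparison. It gives no explicit bound on the alphabet size.

## 1 Introduction

The *sign-rank* $\mathrm{rank}^{\pm}(F)$ of a Boolean tensor $F$ is the least rank of a real tensor that is positive on the ones of $F$ and negative on its zeros. For matrices, Paturi and Simon [PS86] showed that its logarithm is, up to an additive constant, the unbounded-error communication complexity $\mathrm{UPP}(F)$. The same holds for any fixed number of players who see only their own inputs, toss private coins, and write on a common blackboard (see Section 2). We use this model throughout.

Hart and Hosseini [HH26] recently determined, within a factor of two, the sign-rank of the OR of $k$ equality tests on sufficiently long $n$-bit blocks. In communication terms, they proved the direct-sum theorem

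$$\mathrm{UPP}(\mathsf{OR}_k\circ \mathsf{EQ}_n)=k\pm O(1)\qquad\text{for } n\ge 10k2^k. \tag{1}$$

For two players there is nothing left to improve in (1) beyond the constant and the range of $n$. We therefore ask: *does a test still cost one bit when different tests involve different pairs of players?*

Let $G$ be a loopless multigraph with edge set $E$, whose $m\ge2$ vertices are the players. For each edge $e$, one endpoint holds an $n$-bit block $x_e$ and the other holds a block $y_e$. Define

$$\mathsf{OR}_G\circ\mathsf{EQ}_n=\mathbf 1[\exists e\in E: x_e=y_e].$$

Write $kG$ for $G$ with every edge repeated $k$ times. The first new case is the triangle, $\mathsf{TRI}_{k,n}=\mathsf{OR}_{kK_3}\circ\mathsf{EQ}_n$. Merging two players and applying (1) gives a lower bound of $2k-O(1)$ bits for large $n$. The construction of [HH26] gives an upper bound of $3k+O(1)$.

Our main result is that the correct coefficient is the matrix multiplication exponent $\omega$. Below, $\mathrm R$ is real tensor rank and $\langle q,q,q\rangle$ is the tensor of $q\times q$ matrix multiplication.

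**Theorem 1.** *For every $k\ge1$ there is $n_0(k)$ such that, for all $n\ge n_0(k)$,*

$$2^{\omega k}\le \mathrm{rank}^{\pm}(\mathsf{TRI}_{k,n})\le (3k+1)\,\mathrm R(\langle 2^k,2^k,2^k\rangle)=2^{\omega k+o(k)}.$$

*In particular, $\omega k\le \mathrm{UPP}(\mathsf{TRI}_{k,n})\le\omega k+o(k)$. The upper bounds need no assumption on $n$.*

**Remark 2.** Our proof gives no explicit value of $n_0(k)$. As for two players, $n_0(k)$ must be at least exponential in $k$. The tensor $\sum_e\mathbf 1[x_e=y_e]-\frac12$ is $3k+\frac12$ times an average of $\pm1$-valued rank-one tensors. Sampling $O(k^3n)$ of them preserves all signs, by Hoeffding's inequality and a union bound. Hence $\mathrm{rank}^{\pm}(\mathsf{TRI}_{k,n})=O(k^3n)$.

Theorem 1 is a special case of a result for all graphs. The *graph tensor* $T_G$ is the tensor product of one $2\times2$ identity matrix for each edge, placed on the endpoints of that edge. For example, $T_{K_3}=\langle2,2,2\rangle$. The *asymptotic rank* of a tensor $T$ is $\widetilde{\mathrm R}(T)=\lim_t \mathrm R(T^{\otimes t})^{1/t}$.

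**Theorem 3.** *For every loopless multigraph $G$ and all $n$ sufficiently large in terms of $G$,*

$$\widetilde{\mathrm R}(T_G)\le\mathrm{rank}^{\pm}(\mathsf{OR}_G\circ\mathsf{EQ}_n)\le(|E|+1)\,\mathrm R(T_G).$$

*The upper bound needs no assumption on $n$.*

The upper bounds follow quickly from [HH26], and the lower bounds are the main contribution. A sign realization satisfies only inequalities, and its entries can have arbitrary magnitudes. A matrix multiplication algorithm must satisfy exact identities. The following lemma connects the two.

**Lemma 4** (Splitting lemma, informal)**.** *Consider a bounded-rank sign realization of $\mathsf{OR}_G\circ\mathsf{EQ}_n$, with $n$ sufficiently large. The players can restrict and rescale their inputs so that, for some edge $e$, each endpoint of $e$ has two values left on $e$. The two diagonal blocks then realize the problem on $G-e$. The two other blocks are negligible even compared with any prescribed power of the dynamic range of the diagonal blocks.*

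Lemma 18 is the formal statement.

### 1.1 Applications

**Matrix multiplication.** Theorem 1 gives a definition of $\omega$ that mentions no arithmetic:

$$\omega=\inf_{k\ge1}\ \frac1k\,\sup_{n\ge1}\mathrm{UPP}(\mathsf{TRI}_{k,n}).$$

Protocols of cost $c$ for a single $k$ and all $n$ would therefore prove $\omega\le c/k$, however small their advantage. Conversely, the recent bound $\omega\le9/4$ [Ope26a] shows that a test on the triangle costs at most $3/4+o(1)$ bits.

The preprint [ETG26] reports that a matching lower bound on $\omega$ has since been obtained. We have not verified that result, and nothing here depends on it. If it holds over the reals, Theorem 1 gives $\mathrm{UPP}(\mathsf{TRI}_{k,n})=9k/4+o(k)$ for $n\ge n_0(k)$.

**Direct sums.** Put $\omega(G)=\log_2\widetilde{\mathrm R}(T_G)$. Together with known facts about graph tensors [BCZ17, CZ19], Theorem 3 identifies the graphs on which (1) continues to hold asymptotically.

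**Corollary 5.** *Fix a loopless multigraph $G$. For $n$ sufficiently large in terms of $G$ and $k$,*

$$\mathrm{UPP}(\mathsf{OR}_{kG}\circ\mathsf{EQ}_n)=\omega(G)\,k+o(k).$$

*The rate $\omega(G)$ equals $|E|$ if $G$ is bipartite, and is strictly smaller otherwise.*

Some tests are even free. Suppose that Alice shares $k$ tests with Bob and $k$ with Charlie, which costs at least $2k$ bits for large $n$. Add $j$ tests between Bob and Charlie. The graph tensor becomes $\langle2^k,2^j,2^k\rangle$, which has rank $2^{2k+o(k)}$ for $j\le0.465k$ [Ope26b]. In that range the cost remains $2k+o(k)$.

**Parities of comparisons.** Read the blocks as integers, and let $\mathsf{XOR}_G\circ\mathsf{GT}_n$ be the parity of the number of edges with $x_e>y_e$. Our lower bound also gives an XOR lemma for this function.

**Corollary 6.** *For every loopless multigraph $G$ and all $n$ sufficiently large in terms of $G$,*

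$$\widetilde{\mathrm R}(T_G)\le\mathrm{rank}^{\pm}(\mathsf{XOR}_G\circ\mathsf{GT}_n)\le \mathrm R(T_G).$$

**At most one successful test.** The lower bounds use only inputs on which at most one equality holds (see Theorem 12). They therefore remain valid under that promise.

The main quantitative issue left open is the block length.

**Question 7.** Does $\mathrm{rank}^{\pm}(\mathsf{TRI}_{k,n})\ge2^{\omega k-o(k)}$ already hold for some $n=2^{O(k)}$?

### 1.2 Technical motivations

The usual way to bound number-in-hand communication is a *partition argument*, which divides the players into two teams [DKW11]. By the upper bound of [HH26], each matrix obtained in this way from $\mathsf{TRI}_{k,n}$ has sign-rank at most $2^{2k+1}$. No matrix method applied to a partition, including the one-sided witness of [HH26], can give more. Theorem 1 shows that partition arguments are asymptotically tight for this function if and only if $\omega=2$.

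The closest earlier connection with $\omega$ is due to Buhrman, Christandl, and Zuiddam [BCZ17]. They studied the AND of equalities on a graph in a nondeterministic *quantum* broadcast model. On the triangle, the truth table of that function is itself $\langle2^n,2^n,2^n\rangle$, and its complexity is the logarithm of its support rank. Cohn and Umans [CU13] proved that the resulting exponent $\omega_s$ satisfies $\omega\le(3\omega_s-2)/2$. Alman and Błasiok [AB23] gave a different connection, with number-on-the-forehead communication.

These results do not give lower bounds on sign-rank. Indeed, the AND of equalities on a triangle has constant sign-rank. In Theorem 1 the matrix size is $2^k$, independently of $n$, and a realization has no prescribed zeros or coefficients.

**Idea of the proof.** On a suitable subgrid, a low-rank realization is a sum of boundedly many product terms whose ratios vary rapidly and monotonically. The outcomes of the comparisons between $x_e$ and $y_e$ determine which term is largest. Reversing one comparison must change the largest term, since otherwise an equality could not change the sign.

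We choose the edge on which these changes occur at the largest scale, keep widely separated values on it, and confine the other edges to short intervals. This gives Lemma 4. The two resulting blocks need not be isomorphic, and only two players know which block they are in. The separation argument of [Ope26a] handles this situation. A polynomial growth bound for semialgebraic functions then removes the error, and we proceed by induction on the edges.

**Organization.** Section 2 collects background. Section 3 gives the constructions. Section 4 proves a general lower bound and derives the results above.

## 2 Preliminaries

**Tensors.** A tensor is a real function $H(z_1,\dots,z_m)$ on a product of finite sets, where $z_v$ belongs to player $v$. Its rank $\mathrm R(H)$ is the least number of products $\prod_vh_v(z_v)$ that sum to $H$.

We write $S\le H$, and call $S$ a *restriction* of $H$, if $S$ is obtained by applying a linear map in each index. Examples are deleting or duplicating a player's inputs, and multiplying entrywise by a product $\prod_v h_v(z_v)$. In $S\otimes H$ each player holds a pair of indices. The direct sum $S\oplus H$ is block diagonal in all $m$ indices. A linear combination of tensors is a restriction of their direct sum.

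The *width* of $H$ is the largest rank of the $m$ matrices obtained by placing one player against all the others. It is at most $\mathrm R(H)$ and does not increase under restriction. A tensor of width at most $d$ can be written as

$$H(z)=\Lambda(u_1(z_1),\dots,u_m(z_m)), \tag{2}$$

where $u_v(z_v)\in\mathbb R^d$ and $\Lambda$ is multilinear.

For an edge $e$, let $I_e$ be the $2\times2$ identity matrix on its endpoints, with a single index value for each other player. Thus $T_G=\bigotimes_eI_e$ and $T_{kG}=T_G^{\otimes k}$. It is standard that $\widetilde{\mathrm R}(\langle2,2,2\rangle)=2^\omega$ [BCS97]. The real and complex ranks of a real tensor differ by a factor of at most $2^m$, so the exponents over these two fields agree.

**Unbounded-error protocols.** From now on we encode Boolean values by signs, with $+1$ for true. A protocol is a binary tree. At each internal node a designated player announces a bit, chosen using its input and private coins. The leaves carry outputs. $\mathrm{UPP}(F)$ is the least depth of a protocol that is correct with probability above $1/2$ on every input. The argument of [PS86] gives the following.

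**Lemma 8.** $\log_2\mathrm{rank}^{\pm}(F)\le\mathrm{UPP}(F)\le\lceil\log_2\mathrm{rank}^{\pm}(F)\rceil+m$.

*Proof.* The probability of reaching a given leaf is a product of functions of the individual inputs. Hence the expected output of a depth-$c$ protocol is a realization of rank at most $2^c$.

Conversely, scale a realization $H=\sum_{j=1}^r\prod_vh_{j,v}$ so that every factor lies in $[-1,1]$. One player announces a uniform $j\in[r]$. Each player $v$ then announces a random sign with mean $h_{j,v}(z_v)$. The product of these signs has expectation $H(z)/r$. □

**Spectral points.** A *spectral point* is a nonnegative function $\Phi$ on real $m$-player tensors that is monotone under restriction, additive under $\oplus$, multiplicative under $\otimes$, and equal to one on the scalar tensor $1$. These properties imply $1\le\Phi(H)\le\mathrm R(H)$ for $H\neq0$.

**Theorem 9** (Strassen [Str88]; see [CVZ23] for arbitrary $m$)**.** *For every nonzero tensor $T$, some spectral point satisfies $\Phi(T)=\widetilde{\mathrm R}(T)$.*

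The next lemma is due to Christandl, Hoeberechts, Nieuwboer, Vrana, and Zuiddam [CHN+25]. We include its short proof.

**Lemma 10.** *Fix a spectral point $\Phi$ and $\rho\ge0$. Among tensors of a fixed format, $Z=\{T:\Phi(T)\le\rho\}$ is a real algebraic set. In particular, it is closed and semialgebraic.*

*Proof.* Let $T$ be a common zero of the polynomials that vanish on $Z$. Every linear functional that vanishes on $\{S^{\otimes t}:S\in Z\}$ defines such a polynomial. Hence $T^{\otimes t}$ lies in the span of this set. If the format has $D$ entries, the span has dimension at most $(t+1)^D$. Therefore $\Phi(T)^t\le(t+1)^D\rho^t$ for every $t$, and $T\in Z$. □

**Two standard tools.** The *product Ramsey theorem* [GRS90] states the following. Fix $r_1,\dots,r_c$, $L$, and a number of colors. If $X_1,\dots,X_c$ are sufficiently large, every coloring of $\prod_i\binom{X_i}{r_i}$ is constant on $\prod_i\binom{Y_i}{r_i}$ for some $L$-element sets $Y_i\subseteq X_i$.

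We also use that a semialgebraic function $\psi:[2,\infty)\to\mathbb R$ satisfies $|\psi(B)|\le B^p$ for some $p$ and all large $B$ [BCR98, Section 2.6].

## 3 Sign-rank Upper Bounds

The first construction below uses the rational function from [HH26, Lemma 9]. We only change how its rank is counted.

**Lemma 11.** *For every $G$ and $n$,*

$$\mathrm{rank}^{\pm}(\mathsf{OR}_G\circ\mathsf{EQ}_n)\le(|E|+1)\mathrm R(T_G),\qquad \mathrm{rank}^{\pm}(\mathsf{XOR}_G\circ\mathsf{GT}_n)\le\mathrm R(T_G).$$

*Proof.* If each matrix $M_e$ has rank at most two, then $\prod_eM_e(x_e,y_e)$ is a restriction of $T_G$. Taking $-\prod_e(y_e-x_e+\frac12)$ proves the second bound.

For the first bound, put $q=4|E|+2$, $P_e=q^{2x_e}+q^{2y_e}$, and $Q_e=q^{x_e+y_e}$. The ratio $Q_e/P_e$ is $1/2$ if $x_e=y_e$, and lies in $(0,1/q]$ otherwise. Consequently,

$$\Big(\sum_e\frac{Q_e}{P_e}-\frac14\Big)\prod_eP_e=\sum_eQ_e\prod_{e'\ne e}P_{e'}-\frac14\prod_eP_e$$

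is positive when some test succeeds and negative otherwise. Each of its $|E|+1$ terms is a restriction of $T_G$. □

## 4 Sign-rank Lower Bounds

We prove the lower bound for a class of functions that is closed under fixing a comparison. An input over the alphabet $[N]$ is a tuple $z=(x_e,y_e)_{e\in E}$, and $z_v$ is the part held by player $v$. The holder of $x_e$ is the *tail* of $e$, and the holder of $y_e$ is its *head*.

The *type* of $z$ is the element of $\{<,=,>\}^E$ that compares each $x_e$ with $y_e$. An edge with $x_e=y_e$ is a *tie*, and an input without ties is *strict*.

A *pattern* is a map $f:\{<,=,>\}^E\to\{-1,1\}$. Applying it to the type of the input gives a sign tensor $f_N$. We call $f$ *sensitive* if, for every edge $e$ and every $\tau\in\{<,>\}^{E\setminus\{e\}}$, the values

$$f(\tau,<),\qquad f(\tau,=),\qquad f(\tau,>)$$

are not all equal. Fixing the comparison on $e$ then gives sensitive patterns $f^{e,<}$ and $f^{e,>}$ on $G-e$.

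A *weak realization* of $f_N$ is a real tensor $H$ such that $f_N(z)H(z)>0$ on strict inputs and $f_N(z)H(z)\ge0$ on inputs with exactly one tie. It is *$B$-bounded* if $|H|\le B$ everywhere and $|H|\ge1/B$ on strict inputs.

**Theorem 12.** *Let $f$ be a sensitive pattern on $G$. For all sufficiently large $N$, every weak realization of $f_N$ has rank at least $\widetilde{\mathrm R}(T_G)$.*

### 4.1 A gluing inequality

Let $H_0,H_1$ have the same format. Define $H_0\oplus_eH_1$ by giving each endpoint of $e$ one additional bit. The entry is that of $H_i$ if both bits equal $i$, and is zero if they differ. The other players receive no bit.

For three players, the next lemma is a case of the shared-leg inequality of [Ope26a]. The proof below adapts that construction, including its quadratic weights, to $m$ players over $\mathbb R$.

**Lemma 13.** *Every spectral point satisfies*

$$\Phi(H_0\oplus_eH_1)\ge\Phi(I_e)\min\{\Phi(H_0),\Phi(H_1)\}.$$

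*Proof.* Put $T=H_0\oplus_eH_1$, let $\lambda$ be the minimum on the right, and let $M=2^t$. In $T^{\otimes t}$, the tail and head hold $t$-bit strings $h,h'$, which we read as integers in $\{0,\dots,M-1\}$. The entry is $\mathbf 1[h=h']$ times an entry of $H^{(h)}=H_{h_1}\otimes\dots\otimes H_{h_t}$, and $\Phi(H^{(h)})\ge\lambda^t$.

Give every player one more label in $\{0,\dots,M-1\}$. Call it $u$ for the tail, $u'$ for the head, and $g_w$ for each other player $w$. Set

$$p=\big(u-(m-2)h\big)-u'+\sum_wg_w.$$

Let $Y$ be obtained by multiplying the entries of $T^{\otimes t}$ by $\mathbf 1[p=0]$.

We have $|p|\le mM$. Choose $2mM+1$ distinct positive numbers $\xi_j$. Since a Vandermonde matrix is invertible, there are coefficients $c_j$ with $\sum_jc_j\xi_j^p=\mathbf 1[p=0]$ for all integers $p$ in this range. Each $\xi_j^p$ is a product of functions of individual players. Hence $Y$ is a sum of $2mM+1$ restrictions of $T^{\otimes t}$, and

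$$\Phi(Y)\le(2mM+1)\Phi(T)^t.$$

For $\varepsilon>0$, multiply the entries of $Y$ by $\varepsilon$ raised to the power

$$\big(2hu-(m-2)h^2\big)-2h'u'+\sum_wg_w^2.$$

This gives a restriction of $Y$. On the support of $Y$ we have $h'=h$ and $u-u'=\sum_w(h-g_w)$, so the exponent equals $\sum_w(h-g_w)^2$.

As $\varepsilon\to0$, the surviving entries are those with $g_w=h$ for all $w$ and $u=u'$. The limit is $\bigoplus_h(H^{(h)}\otimes I_e^{\otimes t})$. By Lemma 10,

$$M\lambda^t\Phi(I_e)^t\le(2mM+1)\Phi(T)^t.$$

Divide by $M$, take $t$-th roots, and let $t\to\infty$. □

### 4.2 A normal form for realizations

A function on a grid is *monotone* in a variable if it is nondecreasing in that variable for all settings of the others, or nonincreasing for all such settings. It is *$\kappa$-steep* in the variable if, in addition, every change of that variable changes the value by at least $\kappa$. Both properties pass to subgrids.

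Statements like the next lemma are known in geometric Ramsey theory; see Bukh and Matoušek [BM14] and Pór [Pór18]. We prove the form that we need.

**Lemma 14.** *Fix $d,L$ and $\kappa>0$, and let $N$ be sufficiently large. For every $u:[N]\to\mathbb R^d$, there is an $L$-element subset of $[N]$ on which*

$$u(t)=\sum_{i=1}^d\exp(\ell_i(t))\,w_i,$$

*where $w_i\in\mathbb R^d$ and each $\ell_{i+1}-\ell_i$ is increasing and $\kappa$-steep.*

*Proof.* We use induction on $d$, the case $d=0$ being trivial. If a proper subspace contains enough terms of the sequence to apply the induction hypothesis, apply it. Then take $w_d=0$ and let $\ell_d$ grow sufficiently fast.

Otherwise, a greedy choice gives an arbitrarily long subsequence in which every $d$ vectors are independent. By Ramsey's theorem, and a reflection if needed, we may assume that every $d$ vectors have positive determinant when listed in order. We write indices in place of vectors inside determinants.

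Let $K=\lceil\exp\kappa\rceil$. For $1\le i<d$, consider an increasing tuple

$$(a_1,\dots,a_{i-1},p,t,t',q,b_1,\dots,b_{d-1-i}).$$

Put $[x,y]=\det(a_1,\dots,a_{i-1},x,y,b_1,\dots,b_{d-1-i})$. By Ramsey's theorem, we may assume for each $i$ that the inequality

$$\frac{[p,t']\,[t,q]}{[p,t]\,[t',q]}\ge K \tag{3}$$

holds for all such tuples or for none. We show that it holds for one.

Fix the $a$'s and $b$'s at the two ends of the sequence. The bracket is a determinant on the two-dimensional quotient by their span. If $r$ is the first remaining index, then $[r,x]>0$ for all the other remaining indices $x$. Their vectors therefore lie in an open half-plane, and we can write $[x,y]=c_xc_y(\xi_y-\xi_x)$ with $c_x>0$ and $\xi_x$ increasing. The left side of (3) becomes

$$\frac{\xi_{t'}-\xi_p}{\xi_t-\xi_p}\cdot\frac{\xi_q-\xi_t}{\xi_q-\xi_{t'}}.$$

Both factors are at least one. A shortest gap between consecutive $\xi$'s has at least $K+1$ further points on one side. If they are on its right, use the gap as $(p,t)$ and the last two points as $(t',q)$. The first factor is then at least $K$. The other case is symmetric. Thus (3) always holds.

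Let $p_1<\dots<p_{d-1}$ be the first indices of the sequence, and $q_1<\dots<q_{d-1}$ the last. For $t$ between these groups, define

$$\exp(\ell_i(t))=\det(p_1,\dots,p_{i-1},t,q_i,\dots,q_{d-1})>0.$$

Inequality (3) says that $\ell_{i+1}-\ell_i$ is increasing and $\kappa$-steep.

The $d$ determinants are nonzero linear functionals of $u(t)$. The $i$-th vanishes at $u(p_1),\dots,u(p_{i-1})$ and, for $i<d$, does not vanish at $u(p_i)$. They are therefore independent, and we take $w_1,\dots,w_d$ to be the dual basis. □

**Lemma 15.** *Fix $c,d,L$ and $\kappa>0$, and let $N$ be sufficiently large. For every $u:[N]^c\to\mathbb R^d$, there is a subgrid with all sides of size $L$ on which*

$$u=\sum_{i\in[d]^c}\exp(\ell_i)\,w_i,$$

*where $w_i\in\mathbb R^d$ and, for $i\ne j$, the difference $\ell_i-\ell_j$ is $\kappa$-steep in some variable.*

*Proof.* We use induction on $c$, the case $c=0$ being trivial. Write the input as $(t,a)$, where $t$ is the first variable. Restrict $a$ to a subgrid whose size is large but independent of $N$. Apply Lemma 14 successively for each value of $a$. On a common set of values of $t$, this gives

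$$u(t,a)=\sum_{i=1}^d\exp(\ell_i(t,a))\,w_i(a),$$

with every $\ell_{i+1}-\ell_i$ increasing and $\kappa$-steep in $t$.

Now apply the induction hypothesis successively to $w_1,\dots,w_d$. The resulting exponents have the form $\ell_i(t,a)+\ell_{i,j}(a)$. If two exponents have different $i$, their difference is steep in $t$. If they have the same $i$, their difference is steep in a variable of $a$. □

Call a function *separable* if it has the form $\sum_v\ell_v(z_v)$.

**Lemma 16** (Normal form)**.** *Fix a sensitive pattern $f$, integers $d\ge1$ and $Q\ge6$, and $\kappa\ge\ln(2s)$, where $s=d^{2|E|}$. Let $N$ be sufficiently large, and let $H$ be a weak realization of $f_N$ of width at most $d$. We can restrict the two variables of each edge to a common set, relabeled in order as $\{0,\dots,Q\}$, so that*

$$H=\sum_{\mu}\epsilon_\mu\exp(\ell_\mu).$$

*There are at most $s$ terms, each $\epsilon_\mu$ is a sign, each $\ell_\mu$ is separable, and the following hold.*

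1. *For $\mu\neq\nu$, the difference $\ell_\mu-\ell_\nu$ is monotone in every variable and $\kappa$-steep in at least one.*
2. *For each $\sigma\in\{<,>\}^E$, one index $\mu(\sigma)$ maximizes $\ell_\mu(z)$ for all inputs $z$ of type $\sigma$.*
3. *If $\sigma,\sigma'\in\{<,>\}^E$ differ on exactly one edge, then $\mu(\sigma)\ne\mu(\sigma')$.*

*Proof.* Write $H$ as in (2), and apply Lemma 15 to the players in turn. Whenever we shrink the range of a variable, we shrink the range of its partner to the same set. This is possible because a player's variables belong to distinct edges.

Expanding $\Lambda$ gives at most $\prod_vd^{\deg v}=s$ terms. Discard the zero terms, and absorb the absolute values of the other coefficients into the exponents. Two distinct terms use different indices for some player, so their difference of exponents is steep in a variable of that player.

By separability, the change in $\ell_\mu-\ell_\nu$ when a variable increases depends only on its two values and the other variables of the same player. Color this data by the sign of the change. The product Ramsey theorem then gives monotonicity, proving (1).

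Inputs of a fixed type $\sigma$ correspond to choices of a two-element set on each edge. Color them by a maximizing index and apply the product Ramsey theorem again. This proves (2). The numbers of colors and of applications depend only on $G$ and $d$.

For (3), suppose that $\mu(\tau,<)=\mu(\tau,>)=\mu$, where the last coordinate is the edge $e$. Give every other edge the values $1$ and $Q-1$, ordered according to $\tau$. Let $(x_e,y_e)$ be any of $(2,3)$, $(3,3)$, $(3,2)$, and call the input $z$.

Fix $\nu\ne\mu$. Move a steep variable of $\ell_\nu-\ell_\mu$ one step in the direction that increases this difference. If $e$ is now a tie, also move $x_e$ one step in a direction that does not decrease it. The new input has type $(\tau,<)$ or $(\tau,>)$, so the difference there is at most zero. Hence $\ell_\nu(z)\le\ell_\mu(z)-\kappa$.

Since $\exp\kappa\ge2s$, the value $H(z)$ is nonzero and has sign $\epsilon_\mu$ at all three inputs. Each has at most one tie, so $f(\tau,<)=f(\tau,=)=f(\tau,>)$. This contradicts sensitivity. □

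### 4.3 The splitting lemma

Work in the normal form, and call an input *interior* if all its variables lie in $[2,Q-2]$. A *wall* of an edge $e$ is a pair $W=(e,\tau)$ with $\tau\in\{<,>\}^{E\setminus\{e\}}$. Define

$$D_W=\ell_{\mu(\tau,>)}-\ell_{\mu(\tau,<)}.$$

This function is nonnegative on inputs of type $(\tau,>)$ and nonpositive on inputs of type $(\tau,<)$. Separability lets us control it on inputs of every type.

**Lemma 17.** *Let $W$ be a wall of an edge $e$ with tail $a$ and head $b$. There are a nondecreasing function $g=g_W$ on $\{0,\dots,Q\}$ and a decomposition*

$$D_W(z)=\alpha(z_a)-\beta(z_b)+\sum_{w\ne a,b}\gamma_w(z_w)$$

*such that, for every interior $z$ and every integer $t\in[2,Q-2]$,*

$$g(x_e-2)\le\alpha(z_a)\le g(x_e+2),\qquad g(y_e-2)\le\beta(z_b)\le g(y_e+2),$$

$$|\gamma_w(z_w)|\le g(t+2)-g(t-2).$$

*Proof.* On every edge other than $e$, assign the values $0$ and $Q$ in the order prescribed by $\tau$. Call a player *extreme* if its variables outside $e$ have these values. If one player replaces its values by values in $[2,Q-2]$ and the others stay extreme, the type outside $e$ remains $\tau$. On all these inputs, $D_W\ge0$ when $x_e>y_e$ and $D_W\le0$ when $x_e<y_e$.

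Choose a separable decomposition in which each $\gamma_w$ vanishes when $w$ is extreme. Let $g^*(t)$ be the value of $\alpha$ when the tail is extreme and $x_e=t$. Let $g(t)$ be the value of $\beta$ when the head is extreme and $y_e=t$.

Keeping all players extreme gives

$$g(t-1)\le g^*(t)\le g(t+1)\quad(1\le t\le Q-1), \tag{4}$$

and also $g(0)\le g^*(1)\le g(Q)$. Since $g$ is monotone by Lemma 16, it is nondecreasing.

Now let one player at a time be non-extreme. For the tail, taking $y_e=x_e\pm1$ gives $g(x_e-1)\le\alpha(z_a)\le g(x_e+1)$. For the head, taking $x_e=y_e\pm1$ gives $g^*(y_e-1)\le\beta(z_b)\le g^*(y_e+1)$. For another player $w$, taking $y_e=t$ and $x_e=t\pm1$ gives

$$g(t)-g^*(t+1)\le\gamma_w(z_w)\le g(t)-g^*(t-1).$$

Together with (4), these imply the stated bounds. □

**Lemma 18** (Splitting lemma)**.** *Let $f$ be a sensitive pattern with $E\ne\varnothing$, and fix integers $d,L,C\ge1$. Let $N$ be sufficiently large, and let $H$ be a weak realization of $f_N$ of width at most $d$. Then there are an edge $e$, a number $B\ge2$, and a restriction $H'\le H$ such that*

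$$\|H'-(H_0\oplus_eH_1)\|_\infty\le B^{-C},$$

*where $H_0$ and $H_1$ are $B$-bounded weak realizations of $f^{e,<}_L$ and $f^{e,>}_L$, each of width at most $d$.*

*Proof.* Set

$$s=d^{2|E|},\quad \kappa=2m+\ln(2s),\quad c=(|E|+1)m+\ln(2s),\quad P=\lceil(C+1)c\rceil.$$

A *window* is a set of $2L+6$ consecutive integers in $[5,Q-5]$. Choose $Q$ so that there are $2^{|E|}P$ disjoint windows, and apply Lemma 16.

*Choosing the edge.* For a window $J$, let $J^\circ$ be $J$ with two points removed from each end. For a wall $W$, put

$$\Delta_W(J)=g_W(\max J)-g_W(\min J).$$

If $z$ is interior and the two variables on the edge of $W$ lie in $J^\circ$, Lemma 17 gives

$$|D_W(z)|\le m\Delta_W(J). \tag{5}$$

By parts (1) and (3) of Lemma 16, $D_W$ is $\kappa$-steep in some variable. Its values on two such inputs therefore differ by at least $2m$. Hence $\Delta_W(J)\ge1$ for every wall and window.

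For each edge $e$, define

$$\lambda_e=\min_J\ \max_{W\text{ a wall of }e}\Delta_W(J),$$

and let $J_e$ attain the minimum. From now on, let $e$ be an edge that maximizes $\lambda_e$, and put $\lambda=\lambda_e\ge1$.

For every window $J$, some wall of $e$ has $\Delta_W(J)\ge\lambda$. There are $2^{|E|-1}$ walls of $e$, so one wall $W=(e,\tau)$ has this property on $2P$ disjoint windows. Take $g,\alpha,\beta,\gamma_w$ from Lemma 17 for this wall. Subtract from $g,\alpha,\beta$ the value of $g$ at the right end of the $P$-th of these windows. Then

$$g(5)\le-P\lambda,\qquad g(Q-5)\ge P\lambda. \tag{6}$$

Taking $t\in J_e^\circ$ in Lemma 17 also gives $|\sum_w\gamma_w|\le m\lambda$ on interior inputs.

*Choosing the inputs.* For each edge $e'\ne e$, retain the $L$ values

$$\min J_{e'}+3,\ \ \min J_{e'}+5,\ \dots,\ \ \min J_{e'}+2L+1.$$

These values are at least two apart, and their neighbors lie in $J_{e'}^\circ$. On $e$, give the tail a bit $i$ and the head a bit $j$, and set

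$$x_e=\begin{cases}2,&i=0,\\Q-3,&i=1,\end{cases}\qquad y_e=\begin{cases}Q-2,&j=0,\\3,&j=1.\end{cases}$$

All retained inputs are interior. We have $x_e>y_e$ in block $(1,1)$ and $x_e<y_e$ in the other three blocks. Put $\ell_0=\ell_{\mu(\tau,<)}$ and $\ell_1=\ell_{\mu(\tau,>)}$. Let $\ell_*$ mean $\ell_1$ in block $(1,1)$ and $\ell_0$ elsewhere.

*Estimating the entries.* Let $z'$ be a strict input of type $\sigma$ whose values on $e$ are as above and whose values on each $e'\neq e$ lie in $J_{e'}^\circ$. We can pass from $\sigma$ to $(\tau,\sigma_e)$ by crossing fewer than $|E|$ walls, none belonging to $e$. Since $\lambda_{e'}\le\lambda$, inequality (5) gives

$$|\ell_{\mu(\sigma)}(z')-\ell_*(z')|\le|E|m\lambda. \tag{7}$$

Now take any retained input $z$ and any index $\nu$. By monotonicity, we can break each tie with a one-step move that does not decrease $\ell_\nu-\ell_*$. The resulting input $z'$ satisfies (7), and $\ell_\nu(z')\le\ell_{\mu(\sigma)}(z')$. Thus $\ell_\nu(z)\le\ell_*(z)+|E|m\lambda$. Summing over $\nu$ gives

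$$|H(z)|\le s\exp\big(\ell_*(z)+|E|m\lambda\big). \tag{8}$$

Suppose next that $z$ is strict, has type $\sigma$, and lies in block $(0,0)$ or $(1,1)$. No one-step move changes its type. Steepness therefore gives $\ell_\nu(z)\le\ell_{\mu(\sigma)}(z)-\kappa$ for all $\nu\ne\mu(\sigma)$. Using (7) and $\exp\kappa\ge2s$, we obtain

$$|H(z)|\ge\tfrac12\exp\big(\ell_*(z)-|E|m\lambda\big). \tag{9}$$

*Rescaling.* On the retained inputs, define

$$H'=H\cdot\exp(-\ell_0-i\alpha+j\beta),\qquad B=\exp(c\lambda)\ge2.$$

The exponent in the definition of $H'$ is separable, so $H'$ is a restriction of $H$ with the same signs. Let $H_0,H_1$ be its blocks $(0,0)$ and $(1,1)$. They are weak realizations of the required patterns and have width at most $d$.

The multiplier is $\exp(-\ell_0)$ in block $(0,0)$ and $\exp(-\ell_1+\sum_w\gamma_w)$ in block $(1,1)$. By (8), (9), and $\lambda\ge1$, both blocks are $B$-bounded.

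By Lemma 17 and (6), we have $\alpha\ge P\lambda$ in block $(1,0)$ and $\beta\le-P\lambda$ in block $(0,1)$. In both blocks, (8) gives $|H'|\le\exp((c-P)\lambda)\le B^{-C}$. □

### 4.4 Induction on the edges

**Proposition 19.** *Fix a sensitive pattern $f$ on $G$, a spectral point $\Phi$, an integer $d\ge1$, and $0\le\rho<\Phi(T_G)$. For all sufficiently large $N$, every weak realization $H$ of $f_N$ of width at most $d$ satisfies $\Phi(H)>\rho$.*

*Proof.* We use induction on $|E|$. If there are no edges, $H$ is a nonzero scalar, and $\Phi(H)=1=\Phi(T_G)$.

Otherwise, every edge $e$ satisfies $\rho/\Phi(I_e)<\Phi(T_{G-e})$. By induction, there is a single $L$ such that, for every $e$, all weak realizations of $f_L^{e,<}$ and $f_L^{e,>}$ of width at most $d$ have $\Phi$-value greater than $\rho/\Phi(I_e)$.

For $B\ge2$, let $S_e(B)$ be the set of tensors $H_0\oplus_eH_1$ formed from $B$-bounded weak realizations of these two patterns, each of width at most $d$. Let $Z_e$ be the set of tensors of the same format with $\Phi\le\rho$. Lemma 13 shows that $S_e(B)$ and $Z_e$ are disjoint.

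The conditions defining $S_e(B)$ are non-strict inequalities and the vanishing of minors. Thus $S_e(B)$ is compact, and the family is semialgebraic in $B$. The set $Z_e$ contains zero and is closed and semialgebraic by Lemma 10. Define

$$\delta_e(B)=\min\{1,\operatorname{dist}_\infty(S_e(B),Z_e)\},$$

with value one when $S_e(B)$ is empty. This function is positive and nonincreasing. It is semialgebraic by the Tarski–Seidenberg theorem, so $1/\delta_e$ has polynomial growth. There is therefore an integer $C\ge1$ such that

$$\delta_e(B)>B^{-C}\qquad\text{for all }e\in E\text{ and }B\ge2.$$

Neither $L$ nor $C$ depends on $N$ or $H$. Apply Lemma 18 with these parameters. It gives a restriction $H'\le H$ within distance $B^{-C}$ of some $S_e(B)$. Hence $H'\notin Z_e$, and $\Phi(H)\ge\Phi(H')>\rho$. □

*Proof of Theorem 12.* Let $d=\lceil\widetilde{\mathrm R}(T_G)\rceil-1$. A weak realization is nonzero, so we may assume $d\ge1$. By Theorem 9, choose $\Phi$ with $\Phi(T_G)=\widetilde{\mathrm R}(T_G)>d$.

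A weak realization of rank at most $d$ has width at most $d$ and satisfies $\Phi(H)\le d$. Proposition 19, with $\rho=d$, excludes this for all large $N$. □

### 4.5 Applications

*Proof of Theorem 3 and Corollary 6.* The OR of equalities is sensitive, because creating the only tie changes its value. The parity of comparisons is sensitive, because reversing one comparison changes its value. Theorem 12 with $N=2^n$ gives both lower bounds, and Lemma 11 gives both upper bounds. □

*Proof of Theorem 1.* Apply Theorem 3 to $kK_3$. Its graph tensor is $\langle2,2,2\rangle^{\otimes k}=\langle2^k,2^k,2^k\rangle$, which has asymptotic rank $2^{\omega k}$ and rank $2^{\omega k+o(k)}$. Lemma 8 gives the communication bounds. □

*Proof of Corollary 5.* Since $T_{kG}=T_G^{\otimes k}$, Theorem 3 and Lemma 8 give the rate $\omega(G)$. Expanding the identity matrices shows that $\omega(G)\le|E|$.

If $G$ is bipartite, merging the players on each side turns $T_G^{\otimes k}$ into an identity matrix of order $2^{k|E|}$. Hence $\omega(G)=|E|$.

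Otherwise $G$ contains a cycle of odd length $r$. Its graph tensor has rank at most $2^r-1$ [CZ19]. By submultiplicativity, $\widetilde{\mathrm R}(T_G)\le(2^r-1)2^{|E|-r}<2^{|E|}$. □

## References

[AB23] Josh Alman and Jarosław Błasiok. Matrix multiplication and number on the forehead communication. In *CCC*, 2023. arXiv:2302.11476.

[BCR98] Jacek Bochnak, Michel Coste, and Marie-Françoise Roy. *Real Algebraic Geometry*. Springer, 1998.

[BCS97] Peter Bürgisser, Michael Clausen, and M. Amin Shokrollahi. *Algebraic Complexity Theory*. Springer, 1997.

[BCZ17] Harry Buhrman, Matthias Christandl, and Jeroen Zuiddam. Nondeterministic quantum communication complexity: the cyclic equality game and iterated matrix multiplication. In *ITCS*, 2017. arXiv:1603.03757.

[BM14] Boris Bukh and Jiří Matoušek. Erdős–Szekeres-type statements: Ramsey function and decidability in dimension 1. *Duke Mathematical Journal*, 163, 2014.

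[CHN+25] Matthias Christandl, Koen Hoeberechts, Harold Nieuwboer, Péter Vrana, and Jeroen Zuiddam. Asymptotic tensor rank is characterized by polynomials. In *STOC*, 2025.

[CU13] Henry Cohn and Christopher Umans. Fast matrix multiplication using coherent configurations. In *SODA*, 2013.

[CVZ23] Matthias Christandl, Péter Vrana, and Jeroen Zuiddam. Universal points in the asymptotic spectrum of tensors. *Journal of the American Mathematical Society*, 36, 2023.

[CZ19] Matthias Christandl and Jeroen Zuiddam. Tensor surgery and tensor rank. *Computational Complexity*, 28, 2019.

[DKW11] Jan Draisma, Eyal Kushilevitz, and Enav Weinreb. Partition arguments in multiparty communication complexity. *Theoretical Computer Science*, 412, 2011. arXiv:0909.5684.

[ETG26] Euclidean tensor geometry and diversity theory. Preprint, arXiv:2612.34058, 2026.

[GRS90] Ronald L. Graham, Bruce L. Rothschild, and Joel H. Spencer. *Ramsey Theory*. Wiley, second edition, 1990.

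[HH26] Gabriel Hart and Kaave Hosseini. Exponential separation of sign-rank and margin complexity. *Electronic Colloquium on Computational Complexity*, Report No. 306, 2026.

[Ope26a] OpenAI. An upper bound of 9/4 for the matrix multiplication exponent. Preprint, github.com/openai/math, October 2026.

[Ope26b] OpenAI. Complex matrix multiplication below 2.258 and rectangular bounds. Preprint, github.com/openai/math, September 2026.

[Pór18] Attila Pór. Universality of vector sequences and universality of Tverberg partitions. arXiv preprint, 2018.

[PS86] Ramamohan Paturi and Janos Simon. Probabilistic communication complexity. *Journal of Computer and System Sciences*, 33(1):106–123, 1986.

[Str88] Volker Strassen. The asymptotic spectrum of tensors. *Journal für die reine und angewandte Mathematik*, 384:102–152, 1988.
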